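# Local independence graphs for discretely observed composable Markov processes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

We consider a composable finite Markov process with a given local independence graph and arbitrary continuous time-dependent intensities. Each component is either recurrent or a non-recurrent event, and all components are observed at discrete times. We determine all equality constraints on the transition matrices. They consist of marginalization and factorization properties together with a family of identities among determinants. The list is complete in the sense that the model fills an open part of the manifold which it defines. We deduce a graphical criterion for two graphs to impose the same equality constraints, and we find all linear functionals of the cumulative intensities that such data identify. With recurrent components only, the equality constraints determine exactly the transitive closure of the graph. In a three-component mediation model with a non-recurrent exposure and a recurrent mediator, an average direct effect is identified by determinants, however long the interval between the observations.

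## 1 Introduction

This paper determines the equality constraints that a local independence graph imposes on panel data. Local independence was introduced for composable Markov processes by Schweder (1970) and given a graphical form by Didelez (1999, 2007, 2008). The time-homogeneous models are also known as continuous time Bayesian networks (Nodelman et al., 2002). The graph describes the intensities, whereas many studies record the process only at a few visits. It is therefore a basic question how much of the graph is present in the transition probabilities.

Didelez (1999, Proposition 4.8) showed that certain conditional independences survive discretization. They depend only on the ancestor relation of the graph, because influence is passed on by intermediate components between the visits. Aalen et al. (2016) illustrated how this obscures the difference between direct and indirect effects. Later work on incomplete observation includes the treatment of hidden components of continuously observed processes (Mogensen & Hansen, 2020) and Markov properties for stochastic differential equations split along the time axis (Boeken & Mooij, 2026). To our knowledge it has remained unknown what else survives discretization.

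We answer this question for equality constraints. The setting is that of fully observed visits, finite state spaces and unrestricted time dependence, with any mixture of recurrent components and non-recurrent events. Conditional independences turn out not to be enough. There are further identities among the determinants of marginal transition matrices, already for three components. Once these and a factorization property for events are included, nothing remains (Theorem 2.4). The result plays the same role for marginalization over time as the completeness theorem of Evans (2018) does for marginalization over variables in Bayesian networks. It also decides which graphs have the same equality constraints (Theorem 4.1) and which linear functionals of the cumulative intensities are identified (Theorem 4.3).

The proof rests on a computation of the Lie algebra generated by the intensity matrices of an arbitrary graph. Several ideas are taken from elsewhere. Goodman (1970) used the determinant as a clock for Markov chains, and Johansen (1973) treated their transition matrices as the reachable set of a control system. The connection between reachable sets and Lie algebras is classical (Jurdjevic & Sussmann, 1972). Lie algebras of intensity matrices were studied by Johnson (1985) and Sumner et al. (2012), and the propagation of commutators along edges is familiar from spin systems (Albertini & D'Alessandro, 2002). The contribution here is the determination of this algebra for local independence graphs, and its statistical consequences.

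Section 2 defines the constraints and states the main theorem, which is proved in Section 3. Section 4 turns to direct and indirect effects and adds an inequality constraint. Limitations are discussed in Section 5. A lemma from control theory is proved in the appendix.

## 2 Panel Markov properties

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,K\}$, without loops but possibly with cycles and reciprocal edges. For $A\subseteq V$, let $\mathrm{pa}(A)$ be the set of vertices outside $A$ with an edge into $A$. The component $Y_j$ takes values in $\mathcal S_j=\{0,\dots,s_j-1\}$, $s_j\ge2$. We write $\mathcal S_A=\prod_{j\in A}\mathcal S_j$ and $\mathcal S=\mathcal S_V$.

The vertices are divided into two sets $R$ and $I$, either of which may be empty. For a *recurrent* component $j\in R$ all transitions are permitted. For an *event* $j\in I$ we have $s_j=2$, and only $0\to1$ is permitted.

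The Markov process $\mathbf Y=(Y_1,\dots,Y_K)$ is assumed to be composable and graphical with respect to $G$. Thus only one component jumps at a time, and the intensity $\alpha^j_t(y;x')$ of a jump of $Y_j$ to $x'$ depends on $y$ only through $y_j$ and $y_{\mathrm{pa}(j)}$. The intensities are nonnegative and continuous in $t$. They form the intensity matrix $Q_t$, whose rows sum to zero.

**Definition 2.1** *Panel model*

Let $\mathcal Q(G)$ be the set of all such paths $Q=(Q_t)_{0\le t\le1}$, with the supremum norm. Put $\Phi(Q)=P_1$, where $\dot P_t=P_tQ_t$ and $P_0=\mathrm{id}$. The *panel model* of $G$ is the set of transition matrices $\mathcal M(G)=\Phi(\mathcal Q(G))$. //

By a change of time the length of the interval is immaterial, and the intensities can be made to vanish at its ends. The transition matrices between successive visits therefore vary independently in $\mathcal M(G)$. If the initial distribution is positive, the distribution of the panel determines them. Hence it suffices to study one interval.

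Events need special treatment, because an event that has the same state at two visits has had this state all the time in between.

**Definition 2.2** *Closed set / frame / cluster*

A set $A\subseteq V$ is *closed* if $\mathrm{pa}(A)\subseteq I$. The smallest closed set containing $B$ is denoted by $\bar B$. A *frame* is a pair $(U,Z)$ of disjoint sets such that $Z\subseteq I$ and $U\cup Z$ is closed. Its *clusters* are the connected components, ignoring directions, of the graph on $U\cup Z$ formed by the edges that start in $U$. //

Clusters are themselves closed. For a frame $(U,Z)$ and a matrix $P$ on $\mathcal S$ we consider
$$P_{U,Z}(y_U;y'_U)=\sum_{\tilde y:\ \tilde y_U=y'_U,\ \tilde y_Z=0}P(y;\tilde y),\qquad\text{where } y_Z=0,\ \ y_{\mathrm{pa}(U\cup Z)}=1. \tag{1}$$
For a transition matrix, this is the probability that $\mathbf Y_U$ moves to $y'_U$ while none of the events in $Z$ occurs.

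**Definition 2.3** *Panel Markov properties*

Let $\Gamma(G)$ be the set of invertible real matrices $P$ on $\mathcal S$ that have $P(y;y')=0$ whenever $y_j>y'_j$ for some $j\in I$, and that satisfy the following three properties.

(PM) *Marginalization.* For every frame, the sum in (1) does not depend on the coordinates of $y$ outside $U\cup Z\cup\mathrm{pa}(U\cup Z)$. It thus defines a matrix $P_{U,Z}$ on $\mathcal S_U$.

(PF) *Factorization.* There is one family of invertible matrices $q(\cdot,\cdot,\cdot)$ such that for every frame
$$P_{U,Z}=\bigotimes_{\text{clusters }C}q\big(C\cap U,\ C\cap Z,\ \mathrm{pa}(C)\cap Z\big).$$
The factor belonging to $C$ is a matrix on $\mathcal S_{C\cap U}$, and the empty product is $1$.

(PD) *Determinants.* There are real functions $c_j$ on the subsets of $\mathrm{pa}(j)\cap I$ such that, for every closed $A$, the determinant below is positive and
$$\lambda_P(A):=-\frac{\log\det P_{A\cap R,\,A\cap I}}{|\mathcal S_{A\cap R}|}=\sum_{j\in A}c_j\big(\mathrm{pa}(j)\cap A\cap I\big).$$
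//

The empty frame in (PF) says that the rows of $P$ sum to one.

**Theorem 2.4** *Completeness of the panel Markov properties*

For every graph $G$ and every division $V=R\cup I$ the following statements hold.

(a) $\Gamma(G)$ is a closed subgroup of the general linear group, hence an analytic manifold, and $\mathcal M(G)\subseteq\Gamma(G)$.

(b) $\mathcal Q(G)$ has an open and dense subset, whose elements we call *regular*, with the following property. The image under $\Phi$ of any neighbourhood of a regular $Q$ contains a neighbourhood of $\Phi(Q)$ in $\Gamma(G)$.

(c) Every polynomial that vanishes on $\mathcal M(G)$ vanishes on the connected component of the identity in $\Gamma(G)$. //

Near the transition matrix of a regular process, the three properties are therefore necessary and sufficient for a matrix to come from a process with graph $G$.

**Remark 2.5** *Recurrent components*

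Let $I=\emptyset$. The closed sets are then the ancestral sets $A$, and we write $P_A=P_{A,\emptyset}$. Property (PM) says that $\mathbf Y_A$ has a transition matrix $P_A$ of its own. Property (PF) says that $P_{A\cup B}=P_A\otimes P_B$ for disjoint ancestral sets. These are essentially the independences of Didelez (1999, Proposition 4.8).

Together they define a multivariate regression chain graph model, of type IV in the terminology of Drton (2009). Its graph has an arrow from $Y_k(0)$ to $Y_j(1)$ if $k\in\overline{\{j\}}$, and it links $Y_j(1)$ with $Y_k(1)$ if $\overline{\{j\}}\cap\overline{\{k\}}\ne\emptyset$. Property (PD) adds the identities
$$\lambda_P(A\cup B)+\lambda_P(A\cap B)=\lambda_P(A)+\lambda_P(B)$$
for ancestral sets $A$ and $B$. //

**Example:** Take three binary recurrent components with $2\leftarrow1\to3$. Besides the existence of $P_1$, $P_{12}$ and $P_{13}$, there is exactly one equality constraint,
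$$\det P_{123}\,(\det P_1)^4=(\det P_{12}\,\det P_{13})^2 .$$
By Corollary 3.6 below, the chain graph model has dimension 34 and the panel model has dimension 33. //

**Example:** Take three events with $1\to2\to3$. The frame $U=\{1\}$, $Z=\{2,3\}$ has the clusters $\{1,2\}$ and $\{3\}$. Hence, among individuals who are still free of event 2 at the second visit, the occurrence of event 3 is unrelated to event 1. The panel model has dimension 9, which rises to 13 if the edge $1\to3$ is added. //

## 3 The Lie algebra of a local independence graph

Let $F_A$ be the space of functions on $\mathcal S_A$. Matrices on $\mathcal S_A$ are extended to $\mathcal S$ by tensoring with the identity. For spaces $\mathcal X_j$ attached to the vertices we write $\mathcal X_A=\bigotimes_{j\in A}\mathcal X_j$. Products and commutators of spaces denote linear spans.

Let $e_{xx'}$ be the matrix units on $\mathcal S_j$, and put $n_{xx'}=e_{xx'}-e_{xx}$. We need the following spaces.

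- $\mathcal A_j$ consists of all matrices if $j\in R$, and of the upper triangular ones if $j\in I$. The diagonal matrices form $\mathcal D_j$.
- $\mathcal N_j=\{a\in\mathcal A_j:a\mathbf 1=0\}$ is spanned by the $n_{xx'}$ for permitted transitions. For $j\in I$ it is spanned by the idempotent $p_j=e_{00}-e_{01}$.
- $\mathcal E_j$ is spanned by the $e_{x1}$ with $x\ne1$.

The map $a\mapsto a\mathbf1$ is a bijection from $\mathbb R\,\mathrm{id}\oplus\mathcal E_j$ onto $F_j$. Consequently,
$$\mathcal A_j=\mathbb R\,\mathrm{id}\oplus\mathcal N_j\oplus\mathcal E_j. \tag{2}$$
The intensity matrices of $G$ span
$$\mathfrak l=\sum_{j\in V}\mathcal D_{\mathrm{pa}(j)}\otimes\mathcal N_j .$$
Let $\mathfrak g=\mathfrak g(G)$ be the Lie algebra generated by $\mathfrak l$, and let $\mathfrak g'=[\mathfrak g,\mathfrak g]$. Our aim is to show that $\mathfrak g$ is the Lie algebra of $\Gamma(G)$.

### 3.1 Consequences of the constraints

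To *pin* an event $j$ at $z\in\{0,1\}$ is to apply the algebra homomorphism $a\mapsto a(z;z)$ to the factor $\mathcal A_j$. Pinning at $0$ sends $\mathrm{id},p_j,e_{01}$ to $1,1,0$. Pinning at $1$ sends them to $1,0,0$.

Given a frame, pin $Z$ at $0$ and $\mathrm{pa}(U\cup Z)$ at $1$. For $X\in\mathcal A_V$, property (PM) says that the pinned matrix maps $F_U$ into itself, and $X_{U,Z}$ is its restriction to $F_U$. The matrices with (PM) therefore form an algebra on which each map $X\mapsto X_{U,Z}$ is a homomorphism. For such $X$ and closed $A$ we put
$$\tau_X(A)=\operatorname{tr}X_{A\cap R,\,A\cap I}\,/\,|\mathcal S_{A\cap R}| .$$
This vanishes on commutators.

**Lemma 3.1** *Linearized constraints*

$\Gamma(G)$ is a closed semialgebraic subgroup of the general linear group. Its Lie algebra $\mathfrak h$ consists of those $X\in\mathcal A_V$ with (PM) for which there are matrices $\xi$ on $\mathcal S_{C\cap U}$ and functions $b_j$ such that, for all frames and all closed sets,
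$$X_{U,Z}=\sum_{\text{clusters }C}\xi\big(C\cap U,\ C\cap Z,\ \mathrm{pa}(C)\cap Z\big), \tag{3}$$
$$\tau_X(A)=\sum_{j\in A}b_j\big(\mathrm{pa}(j)\cap A\cap I\big). \tag{4}$$
Moreover, $\mathfrak g\subseteq\mathfrak h$. //

**Proof:**

The triples $(P,q,\exp(-c))$ that satisfy Definition 2.3 form a group under componentwise multiplication. This group is given by polynomial equations in a product of general linear groups and copies of $(0,\infty)$. Its projection $\Gamma(G)$ is semialgebraic by the Tarski–Seidenberg theorem. A nonempty semialgebraic set contains a nonempty relatively open subset of its closure (Bochnak et al., 1998, Chapter 2). Hence $\Gamma(G)$ is a locally closed subgroup, and so it is closed.

The projection is a surjective homomorphism of Lie groups and is therefore surjective on Lie algebras. Differentiating the defining equations gives (PM), (3) and (4). Conversely, these conditions imply that $\exp(tX)\in\Gamma(G)$ for all $t$.

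Now let $X\in\mathcal D_{\mathrm{pa}(j)}\otimes\mathcal N_j$ and fix a frame. If $j\notin U\cup Z$, then either $j$ is pinned at $1$ or $\mathcal N_j$ annihilates $F_U$. In both cases $X_{U,Z}=0$. If $j$ lies in the cluster $C$, then $j$ and each of its parents either belong to $C\cap U$ or are pinned. The ones pinned at $0$ are those in $Z\cap(C\cup\mathrm{pa}(C))$. This gives (PM) and (3), and taking traces gives (4). Thus $\mathfrak l\subseteq\mathfrak h$, and hence $\mathfrak g\subseteq\mathfrak h$. $\square$

By (2), every $X\in\mathcal A_V$ is uniquely a sum of *blocks* $X^{B,M}\in\mathcal N_B\otimes\mathcal E_M$, indexed by the pairs of disjoint sets $B,M\subseteq V$.

**Definition 3.2** *Admissible pair*

Let $B,M\subseteq V$ be disjoint. Let $A$ be the smallest set that contains $B$ and has no parent in $R\cup M$. The *frame of* $(B,M)$ is given by $Z=B\cap I$ and $U=A\setminus Z$. The pair is *admissible* if this frame has a cluster $C$ with
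$$M\subseteq C\quad\text{and}\quad B\subseteq C\cup\mathrm{pa}(C).$$
//

Note that $U\subseteq R\cup M$, and that every vertex of $U$ has a directed path to $B$ along edges starting in $U$. Since $C$ is closed, an admissible pair has $B\cap R\subseteq C$.

**Lemma 3.3** *Vanishing blocks*

If $X\in\mathfrak h$ and $(B,M)$ is not admissible, then $X^{B,M}=0$. //

**Proof:**

Let $(U,Z)$ be the frame of $(B,M)$, and put $B_R=B\cap R$. For $Z'\subseteq Z$ write
$$X^{B_R\cup Z',M}=\Big(\bigotimes_{j\in Z'}p_j\Big)\otimes x(Z'),\qquad \sigma(Z')=\sum_{Z''\subseteq Z'}x(Z'').$$
By Möbius inversion,
$$x(Z)=\sum_{Z'\subseteq Z}(-1)^{|Z\setminus Z'|}\sigma(Z'). \tag{5}$$

Each $(U,Z')$ is a frame, and its pinned vertices avoid $B_R\cup M$. Let $W$ be the set of unpinned vertices outside $U$. Pin $X$ and apply it to $F_U$. A block $X^{B',M'}$ survives only if $B'\subseteq U\cup Z'$ and $M'$ contains no pinned vertex, and it then loses its factors $p_j$, $j\in Z'$.

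The resulting map is an element of $\mathcal A_U\otimes F_W$. Here $F_W$ is the direct sum of the spaces $\mathcal E_{W'}\mathbf1$, $W'\subseteq W$, each of which is an isomorphic image of $\mathcal E_{W'}$. The component of the map in $\mathcal N_{B_R}\otimes\mathcal E_{M\cap U}\otimes\mathcal E_{M\setminus U}\mathbf1$ is therefore the isomorphic image of $\sigma(Z')$. By (PM), only $W'=\emptyset$ occurs. If $M\not\subseteq U$, all $\sigma(Z')$ thus vanish, and so does $x(Z)$.

Suppose that $M\subseteq U$. Then $\sigma(Z')$ is the component of $X_{U,Z'}$ in $\mathcal N_{B_R}\otimes\mathcal E_M$. Every cluster of $(U,Z')$ lies in a cluster $C$ of $(U,Z)$. Collecting the terms of (3) accordingly gives
$$X_{U,Z'}=\sum_C\eta_C(Z'),$$
where $\eta_C(Z')$ is a matrix on $\mathcal S_{C\cap U}$ that depends on $Z'$ only through $Z'\cap(C\cup\mathrm{pa}(C))$. The contribution of $C$ to (5) cancels unless $Z\subseteq C\cup\mathrm{pa}(C)$. Its component in $\mathcal N_{B_R}\otimes\mathcal E_M$ is zero unless $B_R\cup M\subseteq C$. As $(B,M)$ is not admissible, no cluster meets both conditions. $\square$

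### 3.2 Generation by commutators

For $j\in R$, let $\mathcal O_j$ be the space of traceless matrices and put $\mathcal B_j=\mathcal A_j$. For $j\in I$, put $\mathcal O_j=\mathcal B_j=\mathbb Re_{01}$. In both cases $\mathcal E_j\subseteq\mathcal O_j$ and $\mathcal A_j=\mathcal D_j+\mathcal O_j$.

For a permitted transition $x\to x'$ we have
$$n_{xx'}e_{x'x'}=e_{xx'},\qquad n_{xx'}e_{xx'}=-e_{xx'},\qquad e_{xx}e_{xx'}=e_{xx'}, \tag{6}$$
and all three products vanish in the opposite order. Further, $n_{xx'}^2=-n_{xx'}$. For $j\in R$ we also have $n_{xx'}e_{x'x}=e_{xx}$ and $[e_{xx'},n_{x'x}]=e_{xx}-e_{x'x'}-e_{xx'}$. It follows that
$$\mathcal N_j\mathcal N_j=\mathcal N_j,\qquad\mathcal A_j\mathcal O_j=\mathcal N_j\mathcal O_j=\mathcal B_j,\qquad[\mathcal N_j,\mathcal O_j]=\mathcal O_j. \tag{7}$$

The order of the products in (6) lets us turn commutators into products. Suppose that $X$ and $H$ do not involve the vertex $i$, and that $(a,b)$ is one of the three pairs of factors in (6), taken at $i$. Then
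$$[a\otimes X,\ b\otimes H]=\pm e_{xx'}\otimes XH .$$
If the right side lies in $\mathfrak g$ for all permitted transitions, commutators with $\mathcal N_i\subseteq\mathfrak g$ give $\mathcal O_i\otimes XH\subseteq\mathfrak g$.

Applying the first pair with $X=\mathrm{id}$ to one parent of $j$ after another, we obtain
$$\mathcal A_{\mathrm{pa}(j)}\otimes\mathcal N_j\subseteq\mathfrak g. \tag{8}$$
With (8), the second, third and first pair yield the following three rules, in which $X$ does not involve $i$.

(G1) If $\mathcal O_i\otimes X\subseteq\mathfrak g$ and $H\in\mathcal A_{\mathrm{pa}(i)}$, then $\mathcal O_i\otimes HX\subseteq\mathfrak g$.

(G2) If $\mathcal O_i\otimes X\subseteq\mathfrak g$, $i\to j$ and $H\in\mathcal A_{\mathrm{pa}(j)\setminus\{i\}}\otimes\mathcal N_j$, then $\mathcal O_i\otimes HX\subseteq\mathfrak g$.

(G3) If $\mathcal N_i\otimes X\subseteq\mathfrak g$, $i\to j$ and $H\in\mathcal N_j$, then $\mathcal O_i\otimes XH\subseteq\mathfrak g$.

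**Lemma 3.4** *Propagation along edges*

Let $C$ be the disjoint union of $U\neq\emptyset$ and $T$. Assume that the graph on $C$ formed by the edges starting in $U$ is connected, and that every vertex of $U$ has a directed path to $T$ in this graph. Then, for every $i\in U$,
$$\mathcal O_i\otimes\mathcal B_{U\setminus\{i\}}\otimes\mathcal N_T\otimes\mathcal A_{\mathrm{pa}(C)}\subseteq\mathfrak g'.$$
//

**Proof:**

Call $(U',T')$ *good* if $\emptyset\ne U'\subseteq U$, $T'\subseteq T$, every vertex of $T'$ has a parent in $U'$, and $\mathcal O_{U'}\otimes\mathcal N_{T'}\subseteq\mathfrak g$. By (8), any edge from $U$ to $T$ gives a good pair. Choose a maximal one.

Suppose that $v\in U\setminus U'$ has a child $w\in U'\cup T'$. If $w\in U'$, apply (G1) at $w$ with $H\in\mathcal O_v$. If $w\in T'$, apply (G2) at a parent of $w$ in $U'$, with $H\in\mathcal O_v\otimes\mathcal N_w$. In both cases $v$ can be added to $U'$. Hence no such $v$ exists.

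Suppose next that $u\in U'$ has a child $v_1\in C\setminus(U'\cup T')$. Take a directed path $v_1\to\dots\to v_r$ with $v_r\in T$ and $v_1,\dots,v_{r-1}\in U$. By the preceding paragraph, none of its vertices lies in $U'\cup T'$. Apply (G2) at $u$ with $H\in\mathcal N_{v_1}$, and then (G3) at $v_1,\dots,v_{r-1}$ in turn. This adds $v_1,\dots,v_{r-1}$ to $U'$ and $v_r$ to $T'$, which again contradicts maximality.

By connectedness, $(U',T')=(U,T)$. The argument of the second paragraph also applies to $v\in\mathrm{pa}(C)$, with $\mathcal A_v$ in place of $\mathcal O_v$. Thus
$$\mathcal O_U\otimes\mathcal N_T\otimes\mathcal A_{\mathrm{pa}(C)}\subseteq\mathfrak g .$$

Call two vertices of $U$ *linked* if they are adjacent or have a common child in $T$. This relation connects $U$. Choose a spanning tree with root $i$, and treat each $v\neq i$ before its neighbour $u$ in the direction of the root. At that stage $u$ still carries the factor $\mathcal O_u$. There are three cases.

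- If $v\to u$, apply (G1) at $u$ with $H\in\mathcal A_v$.
- If $u\to v$, apply (G2) at $u$ with $H\in\mathcal N_v$.
- If $u$ and $v$ have the common child $w\in T$, apply (G2) at $u$ with $H\in\mathcal A_v\otimes\mathcal N_w$.

By (7), each case replaces $\mathcal O_v$ by $\mathcal B_v$ and leaves the other factors unchanged. The asserted space therefore lies in $\mathfrak g$. It lies in $\mathfrak g'$ because $[\mathcal N_i,\mathcal O_i]=\mathcal O_i$. $\square$

**Theorem 3.5** *Lie algebra of a local independence graph*

We have $\mathfrak g=\mathfrak h$ and $\mathfrak g'=\{X\in\mathfrak h:\tau_X=0\}$. //

**Proof:**

Let $(B,M)$ be admissible, with frame $(U,Z)$ and cluster $C$. Choose $T\subseteq B\cap C$ minimal such that every vertex of $C$ has a directed path, possibly of length zero, to $T$ along edges of the cluster. Such a set exists because $B\cap C$ has this property. It contains $C\cap Z$, so $U_0=C\setminus T$ is contained in $U$.

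Consider an edge $w\to v$ of the cluster with $w\in T$. A path from $v$ to $T$ must first meet $T$ at $w$, since otherwise $w$ could be omitted from $T$. Thus $v$ and $w$ are also joined by edges starting in $U_0$, and these edges alone connect $C$. Either Lemma 3.4 applies to $(U_0,T)$, or $U_0=\emptyset$ and $C$ is a single vertex.

*Blocks with $M\ne\emptyset$.* Here $M\subseteq U_0$ and $U_0\setminus M\subseteq R$. Lemma 3.4 with any $i\in M$ gives
$$\mathcal N_B\otimes\mathcal E_M\subseteq\mathfrak g'. \tag{9}$$

*Blocks with $M=\emptyset$.* Now $U_0\subseteq R$ and $B\setminus C\subseteq\mathrm{pa}(C)\subseteq I$. Put $p=\bigotimes_{j\in B\setminus C}p_j$ and
$$\mathcal L=\mathcal A_{U_0}\otimes\mathcal N_T\otimes p .$$
We claim that all traceless elements of $\mathcal L$ lie in $\mathfrak g'$.

The traceless matrices on $\mathcal S_{U_0}$ form the space $\sum_{i\in U_0}\mathcal O_i\otimes\mathcal A_{U_0\setminus\{i\}}$. By Lemma 3.4, their tensor products with $\mathcal N_T\otimes p$ lie in $\mathfrak g'$. Let $h$ be a nonzero traceless diagonal matrix on $\mathcal S_{U_0}$, or let $h=1$ if $U_0=\emptyset$. Then $h\otimes\mathcal N_T\otimes p\subseteq\mathfrak g$, by Lemma 3.4 or by (8). Commutators give $h^2\otimes[\mathcal N_T,\mathcal N_T]\otimes p\subseteq\mathfrak g'$, and $\operatorname{tr}h^2>0$.

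It remains to see that $[\mathcal N_T,\mathcal N_T]$ is the traceless part of $\mathcal N_T$. The factors at events are fixed idempotents and may be ignored. At each recurrent vertex choose a basis containing $\mathbf1$. In the product basis, $\mathcal N_{T\cap R}$ is spanned by all matrix units $e_{ab}$ whose column index $b$ lies in a certain nonempty set. The identities $e_{ab}=[e_{ab},e_{bb}]$ for $a\ne b$, and $e_{aa}-e_{bb}=[e_{ab},e_{ba}]$ for $a,b$ in that set, prove the claim.

*The remaining traces.* Fix $\omega_j\in\mathcal N_j$ with trace $s_j$ for $j\in R$, put $\omega_j=p_j$ for $j\in I$, and let $\omega_B=\bigotimes_{j\in B}\omega_j$. For $X\in\mathcal N_B$ let $\theta(X)=\operatorname{tr}X/\operatorname{tr}\omega_B$. Write $\equiv$ for congruence modulo $\mathfrak g'$. The space $\mathcal L$ contains $\mathcal N_B$ and $\omega_{Z\cup C}$, and $\omega_{Z\cup C}$ has the same trace on $\mathcal S$ as $\omega_B$. The claim therefore gives
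$$X\equiv\theta(X)\,\omega_{Z\cup C},\qquad X\in\mathcal N_B. \tag{10}$$

The class of $\omega_{Z\cup C}$ depends only on $A=\bar B$. Indeed, $A$ determines $Z=A\cap I$ and the clusters. Suppose that $(B_1,\emptyset)$ and $(B_2,\emptyset)$ have the same closure $A$ and are admissible with clusters $C_1\ne C_2$. The recurrent vertices of $B_1$ lie in $C_1$, so every vertex of another cluster has a directed path to $Z$ inside its cluster. The same holds for the clusters other than $C_2$. Hence $\bar Z=A$, and $(Z,\emptyset)$ is admissible with both $C_1$ and $C_2$. By (10),
$$\omega_{Z\cup C_1}\equiv\omega_Z\equiv\omega_{Z\cup C_2}.$$

*Conclusion.* Let $X$ be any sum of admissible blocks, and put
$$m(A)=\sum_{B:\ \bar B=A}\theta(X^{B,\emptyset}).$$
By (9) and (10), $X\in\mathfrak g'$ whenever all $m(A)$ vanish. On the other hand, the blocks with $M\neq\emptyset$ have $\tau=0$ by (9). A block $X^{B,\emptyset}$ contributes $\theta(X^{B,\emptyset})$ to $\tau_X(A')$ if $B\subseteq A'$, and zero otherwise. Thus
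$$\tau_X(A')=\sum_{A\subseteq A'}m(A) \tag{11}$$
for all closed $A'$, and $\tau_X=0$ forces $m=0$. With Lemma 3.3 this shows that $\{X\in\mathfrak h:\tau_X=0\}\subseteq\mathfrak g'$. The reverse inclusion holds because $\tau$ vanishes on commutators.

Finally, by Möbius inversion, the functions of the form (4) are the linear combinations of the indicators
$$A\mapsto\mathbf 1\big(\{j\}\cup Z\subseteq A\big),\qquad j\in V,\quad Z\subseteq\mathrm{pa}(j)\cap I. \tag{12}$$
Each of these equals $\tau_L$ for $L=\omega_j\otimes\bigotimes_{k\in Z}e_{00}\in\mathfrak l$. For any $X\in\mathfrak h$ there is therefore an $L\in\mathfrak l$ with $\tau_{X-L}=0$. Hence $\mathfrak h\subseteq\mathfrak l+\mathfrak g'\subseteq\mathfrak g$. $\square$

**Proof of Theorem 2.4:**

Since $Q_t\in\mathfrak h$, the solution of $\dot P_t=P_tQ_t$ stays in $\Gamma(G)$. With Lemma 3.1 this proves (a).

The paths whose permitted intensities are all strictly positive are open in $C([0,1],\mathfrak l)$ and dense in $\mathcal Q(G)$. Call such a path regular if $\Phi:C([0,1],\mathfrak l)\to\Gamma(G)$ is a submersion at it. By Theorem 3.5 and Lemma A.1, the regular paths are open and dense in $\mathcal Q(G)$. The implicit function theorem gives (b).

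The component of the identity is a connected analytic manifold, and $\mathcal M(G)$ contains an open subset of it. This gives (c). $\square$

For the next result, and for Section 4, put
$$\mathcal K(G)=\big\{\overline{\{j\}\cup Z}\ :\ j\in V,\ Z\subseteq\mathrm{pa}(j)\cap I\big\}.$$
The indicators $A\mapsto\mathbf1(A'\subseteq A)$ of distinct closed sets $A'$ are linearly independent. By (12), those with $A'\in\mathcal K(G)$ form a basis of $\{\tau_X:X\in\mathfrak g\}$.

**Corollary 3.6** *Dimension of the panel model*

Let $d_j=s_j(s_j-1)$ for $j\in R$ and $d_j=1$ for $j\in I$. Then
$$\dim\Gamma(G)=\sum_{(B,M)\text{ admissible}}\ \prod_{j\in B}d_j\prod_{j\in M}(s_j-1)\;-\;\big|\{\bar B:(B,\emptyset)\text{ admissible}\}\big|\;+\;|\mathcal K(G)|.$$
For $I=\emptyset$, this equals the dimension of the chain graph model of Remark 2.5, taken conditionally on $\mathbf Y(0)$, if and only if any two vertices with a common ancestor are joined by a directed path. //

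**Proof:**

By the proof of Theorem 3.5, $\mathfrak g'$ is the sum of the admissible blocks subject to the independent equations $m(A)=0$. Its codimension in $\mathfrak g$ is $|\mathcal K(G)|$.

If $I=\emptyset$, admissibility means that $\bar B$ is nonempty and connected and that $M\subseteq\bar B\setminus B$. The first term is then the sum of $|\mathcal S_{\bar B}|\prod_{j\in B}(s_j-1)$ over these $B$. This is the dimension of the chain graph model (Drton, 2009, Corollary 11). The other two terms cancel exactly when every nonempty connected ancestral set has the form $\overline{\{j\}}$, which is equivalent to the stated condition. $\square$

## 4 Direct and indirect effects

We now ask which features of the graph and of the intensities can be recovered from the transition matrix. For $k\ne j$ write $k\leadsto j$ if there is a directed path from $k$ to $j$ all of whose intermediate vertices are recurrent.

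**Theorem 4.1** *Equivalence of graphs*

For two graphs $G$ and $G'$ with the same state spaces and the same sets $R$ and $I$, the following are equivalent.

(a) The same polynomials vanish on $\mathcal M(G)$ and $\mathcal M(G')$.

(b) $\Gamma(G)=\Gamma(G')$.

(c) The relation $\leadsto$ is the same in both graphs, and $\mathcal K(G)=\mathcal K(G')$.

If $I=\emptyset$, (c) means that the graphs have the same transitive closure. If $R=\emptyset$, it means that $G=G'$. If $G$ is acyclic, it means that the graphs have the same relation $\leadsto$ and the same edges out of events. //

**Proof:**

A set $A$ is closed if and only if it contains every recurrent $k$ with $k\leadsto j$ for some $j\in A$. For closed $A$, the set $\mathrm{pa}(A)$ consists of the vertices $k\notin A$ with $k\leadsto j$ for some $j\in A$. The clusters of a frame do not change if the edges are replaced by $\leadsto$, since all intermediate vertices belong to $U$. Hence (PM) and (PF) depend only on $\leadsto$. Property (PD) depends in addition only on $\mathcal K(G)$. So (c) implies (b), and (b) implies (a) by Theorem 2.4.

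Assume (a). By Theorem 2.4, the identity components of the two groups have the same Zariski closure. A semialgebraic set has the same dimension as its Zariski closure (Bochnak et al., 1998, Section 2.8), and the Zariski closure of a group in the general linear group is a group. Therefore $\mathfrak g(G)=\mathfrak g(G')$.

The pair $(\{j\},\{k\})$ is admissible exactly when $k\leadsto j$. By Lemma 3.3 and (9), this is equivalent to $\mathcal N_j\otimes\mathcal E_k\subseteq\mathfrak g$. The Lie algebra thus determines $\leadsto$. It then determines $\mathcal K(G)$ through the space $\{\tau_X:X\in\mathfrak g\}$. This proves (c).

The first two special cases are immediate. In the third, equality of $\leadsto$ implies that $G'$ is acyclic with the same ancestor order and the same closed sets. The set $\overline{\{j\}\cup Z}$ then has $j$ as its greatest element, and its other events are those in $Z$. Hence $\mathcal K$ determines, and is determined by, the sets $\mathrm{pa}(j)\cap I$. $\square$

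Under these conditions the additional edges of the larger graph can be imitated exactly.

**Corollary 4.2** *Imitation of direct effects*

Let $G$ be a subgraph of $G'$ with $\Gamma(G)=\Gamma(G')$, and let $Q\in\mathcal Q(G)$ be regular.

(a) Every $Q'\in\mathcal Q(G')$ sufficiently close to $Q$ has $\Phi(Q')\in\mathcal M(G)$.

(b) Arbitrarily close to $Q$ there is a $Q'\in\mathcal Q(G')$ with $\Phi(Q')=\Phi(Q)$ for which every additional edge is an actual local dependence. //

**Proof:**

Part (a) follows from Theorem 2.4 (b) and the continuity of $\Phi$.

For (b), choose an intensity matrix $L$ for $G'$ in which every additional edge is a local dependence. The map $(\varepsilon,\tilde Q)\mapsto\Phi(\tilde Q+\varepsilon L)$ takes values in $\Gamma(G)$, and at $(0,Q)$ its derivative in $\tilde Q$ is surjective. The implicit function theorem gives $Q^\varepsilon\in\mathcal Q(G)$, tending to $Q$, with $\Phi(Q^\varepsilon+\varepsilon L)=\Phi(Q)$ for small $\varepsilon>0$. The path $Q^\varepsilon$ cannot cancel a dependence along an edge that is absent from $G$. $\square$

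We turn to the intensities. For a linear form $\phi$ on $\mathfrak l$, the quantity $\int_0^1\phi(Q_t)\,dt$ is a linear combination of cumulative intensities. We call it *identified* if it is a function of $\Phi(Q)$ on $\mathcal Q(G)$.

**Theorem 4.3** *Identified cumulative intensities*

The functional $\int_0^1\phi(Q_t)\,dt$ is identified if and only if $\phi$ is a linear combination of the forms $L\mapsto\tau_L(A)$ with $A$ closed. For these forms and $P=\Phi(Q)$,
$$\int_0^1\tau_{Q_t}(A)\,dt=-\lambda_P(A). \tag{13}$$
The identified functionals form a space of dimension $|\mathcal K(G)|$. //

**Proof:**

Equation (13) is Liouville's formula for $(P_t)_{A\cap R,A\cap I}$, and the dimension follows from (12).

If $\phi$ is not such a combination, there is an $L\in\mathfrak l$ with $\tau_L=0$ and $\phi(L)\ne0$. By Theorem 3.5, $L\in\mathfrak g'$. Consider the Lie subalgebra of $\mathfrak g\times\mathbb R$ generated by the pairs $(X,\phi(X))$, $X\in\mathfrak l$. It projects onto $\mathfrak g$, so its commutators span $\mathfrak g'\times\{0\}$. It therefore contains both $(L,0)$ and $(L,\phi(L))$, and it equals $\mathfrak g\times\mathbb R$.

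Apply Lemma A.1 to the group $\Gamma(G)\times(0,\infty)$. It shows that
$$Q\mapsto\Big(\Phi(Q),\ \exp\int_0^1\phi(Q_t)\,dt\Big)$$
is a submersion at some strictly positive path. Near that path the integral varies while $\Phi(Q)$ stays fixed. $\square$

**Example:** Let 1 be an exposure event, 2 a recurrent mediator and 3 an outcome event, with edges $1\to2$, $2\to3$ and $1\to3$. Write $\alpha^3_t(a,m)$ for the hazard of the outcome at $y_1=a$, $y_2=m$. Define two matrices on $\mathcal S_2$ by
$$P^a(m;m')=\Pr\big(\mathbf Y_{12}(1)=(a,m')\mid\mathbf Y_{12}(0)=(a,m)\big),$$
$$\tilde P^a(m;m')=\Pr\big(\mathbf Y(1)=(a,m',0)\mid\mathbf Y(0)=(a,m,0)\big).$$
Then (13) gives
$$\frac1{s_2}\sum_m\int_0^1\big\{\alpha^3_t(1,m)-\alpha^3_t(0,m)\big\}\,dt=\frac1{s_2}\log\frac{\det P^1\,\det\tilde P^0}{\det\tilde P^1\,\det P^0}. \tag{14}$$

The direct effect on the cumulative hazard, averaged uniformly over the levels of the mediator, is thus obtained from two visits. No discretization error occurs, however often the mediator changes between them. If the exposure acts additively, $\alpha^3_t(a,m)=\beta_t(m)+a\gamma_t$, then (14) is the cumulative direct effect $\int_0^1\gamma_t\,dt$ of dynamic path analysis (Fosen et al., 2006). The formula remains valid if the exposure has intensity zero, that is, for a treatment fixed at baseline.

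In the model with unrestricted intensities, Theorem 4.3 also shows that no other fixed weighting of the mediator levels gives an identified contrast. If the exposure is recurrent instead, no nonzero contrast of this form is identified at all. //

Graphs with the same equality constraints need not have the same panel model. The next bound uses the standard Poisson construction of interacting particle systems (Liggett, 1985), with the determinant as an observable measure of the number of jumps.

**Proposition 4.4** *An inequality constraint*

Let $P\in\mathcal M(G)$, and suppose that every directed path from $k$ to $j\neq k$ has at least $d$ edges. If $y$ and $\tilde y$ differ only in component $k$, the total variation distance between the distributions of $Y_j(1)$ under these two initial states is at most
$$\Pr(N\ge d),\qquad N\sim\mathrm{Poisson}(-\log\det P).$$
Consequently, $\mathcal M(G')\subseteq\mathcal M(G)$ only if $G'$ is a subgraph of $G$. //

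**Proof:**

For each vertex $l$, each state of $\{l\}\cup\mathrm{pa}(l)$ and each permitted target $x'$, take an independent Poisson process with the corresponding intensity. At each of its points, move $Y_l$ to $x'$ if the current state matches. The total number of points has mean at most $-\int_0^1\operatorname{tr}Q_t\,dt=-\log\det P$.

Run both initial states with the same Poisson processes. A point can create a disagreement at $l$ only if there is already one at a parent of $l$. At least $d$ points are therefore needed for a disagreement to reach $j$.

Now let $k\to j$ be an edge of $G'$ but not of $G$. Give the transition $0\to1$ of $Y_j$ the intensity $\varepsilon\mathbf1(y_k=0)$, and set all other intensities to zero. For suitable $y$ and $\tilde y$ the distance is $1-\exp(-\varepsilon)$, whereas the bound for $d=2$ is $O(\varepsilon^2)$. For small $\varepsilon$, this transition matrix is not in $\mathcal M(G)$. $\square$

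## 5 Discussion

Panel data retain more of a local independence graph than its conditional independences suggest, and the types of the components decide how much. If all components are events, equality constraints distinguish any two graphs. If all are recurrent, they distinguish only transitive closures. In that case there is an asymmetry for an edge that shortcuts a directed path. Its presence can sometimes be demonstrated through an inequality, but by Corollary 4.2 its absence cannot be confirmed for a regular process.

For inference, it is useful that near the transition matrix of a regular process the panel model is a smooth manifold of known dimension. The quantities $\lambda_P(A)$ are smooth functions of the transition probabilities, so that (14) can be estimated by inserting empirical frequencies. Long intervals make the determinants small, and the precision of such estimates will then be poor.

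Several questions are not settled here. We have not described all inequality constraints, a task which for a single component is already the embedding problem of Goodman (1970) and Johansen (1973). Under time homogeneity the model is smaller, and more can be identified. Additional structural zeros, as with competing risks or with death ending all transitions, preserve the three properties but may create further constraints. Finally, all components were assumed to be observed at the visits. A complete description that combines discrete observation with hidden components remains open.

## Appendix

The following lemma belongs to the theory of nonsingular controls (cf. Sontag, 1992). We prove the version needed above.

**Lemma A.1** *Regular paths*

Let $\Gamma$ be a closed matrix group whose Lie algebra $\mathfrak g$ is generated by a linear subspace $\mathfrak l$. Define $\Phi:C([0,1],\mathfrak l)\to\Gamma$ by $\Phi(Q)=P_1$, where $\dot P_t=P_tQ_t$ and $P_0=\mathrm{id}$. Then $\Phi$ is a submersion on an open and dense set. //

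**Proof:**

The map $\Phi$ is smooth, and its derivative at $Q$ in the direction $\delta$ is
$$\Big(\int_0^1P_t\,\delta_t\,P_t^{-1}\,dt\Big)P_1 .$$
By concentrating $\delta$ near single time points, we see that it is surjective exactly when the matrices $P_tXP_t^{-1}$, $t\in[0,1]$, $X\in\mathfrak l$, span $\mathfrak g$. This is an open condition.

We first construct one path $Q^*$ that satisfies it. Consider the span of all $gXg^{-1}$, where $X\in\mathfrak l$ and $g$ is a finite product of exponentials of elements of $\mathfrak l$. This span contains $\mathfrak l$ and is invariant under conjugation by $\exp\mathfrak l$. It is therefore invariant under commutators with $\mathfrak l$, and it equals $\mathfrak g$. Choose a basis $g_iX_ig_i^{-1}$, $i=1,\dots,r$.

Each $g_i^{-1}g_{i+1}$ is again a finite product of exponentials. An exponential $\exp X$ is produced by the path $\psi(t)X$, where $\psi$ is a continuous bump function with integral one. Concatenating such pieces gives a path $Q^*$ with $P_{t_i}=g_i$ for suitable times $t_1<\dots<t_r$.

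Now let $Q$ be arbitrary, and consider the paths $Q+\varepsilon(Q^*-Q)$. The determinant of the $r$ vectors $P_{t_i}X_iP_{t_i}^{-1}$ in $\mathfrak g$ is an analytic function of $\varepsilon\in\mathbb R$ and is nonzero at $\varepsilon=1$. It is therefore nonzero for arbitrarily small $\varepsilon$, which proves density. $\square$
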